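# Smallest Weight Sets in Benders Decomposition for Multi-objective Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Benders reformulation of a bi-objective linear program due to Raith, Lusby and Sohrabi Yousefkhan uses one single-objective subproblem for each weight in a finite set. The two individual objectives do not always suffice, whereas one weight per facet of the non-dominated front does. We ask for the smallest sufficient set of weights. For two objectives, we find it in one sweep over the front, with at most one linear program per facet. If the front is not given, deciding whether any weighted cut is needed is NP-complete, and deciding whether $k$ weights suffice is PSPACE-complete. Both results hold with a single master variable. For three objectives, the smallest weight set can be irrational. The problem is then $\exists\mathbb R$-complete when the front is given, and complete for the succinct version of $\exists\mathbb R$ when it is not.

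## 1. Introduction

Large planning models often separate into strategic and operational decisions, and they are often judged by several criteria. The decomposition of Benders (1962) exploits this separation by replacing the operational subproblem with cuts. With several objectives, every weighting of the objectives defines its own subproblem and its own family of cuts. In this paper, we determine how many of these subproblems a reformulation needs.

Several authors combine Benders decomposition with two objectives: Parragh et al. (2022) (stochastic facility location), Dowson et al. (2022) (multi-stage stochastic programs) and An et al. (2026) (reuse of cuts across weights). The closest work is Raith et al. (2025), who introduce *weighted optimality cuts* and the Bi-objective Benders Simplex Algorithm (BBSA). Their Example 1 shows that the cuts of the two individual objectives can give a wrong front. Their Proposition 1 shows that the weights of the facets of the front suffice. They also give sufficient conditions under which weighted cuts can be omitted. To our knowledge, the smallest number of weights has not been studied.

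Our methods draw on work about nested polytopes. Aggarwal et al. (1989) find smallest nested polygons with a greedy, piecewise fractional-linear map, and Chandru et al. (1995) compose maps of this kind in parallel. Smallest nested polytopes can be irrational (Chistikov et al., 2016), and finding them is $\exists\mathbb R$-complete (Dobbins et al., 2019). From the last paper and Abrahamsen et al. (2022) we take the idea of storing real variables on segments. In linear programming, PSPACE-completeness is known for questions about the path of a pivot rule (Fearnley and Savani, 2015). Our question does not refer to any algorithm.

Section 2 defines exact weight sets and characterises them for two objectives. Section 3 presents an algorithm that finds a smallest one. Section 4 settles the complexity of the problem, and Section 5 concludes.

Our contributions concern the smallest number $\kappa$ of weights. Firstly, for two objectives we compute $\kappa$ in time polynomial in the sizes of the input and the front. We also show that deleting redundant weights from any exact set leaves at most $2\kappa-2$. Secondly, we show that the need for weighted cuts has no efficiently testable characterisation unless $\mathrm P=\mathrm{NP}$. Finally, we prove the classification in Table 1.

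**Table 1.** Complexity of deciding $\kappa\le k$, with $k$ in binary.

| Objectives | Front given | Front not given |
|---|---|---|
| 2 | polynomial (Proposition 2) | PSPACE-complete (Proposition 4) |
| 3 | $\exists\mathbb R$-complete (Proposition 5) | succ-$\exists\mathbb R$-complete (Proposition 5) |

## 2. Weight Sets of Benders Reformulations

### 2.1 Multi-objective Linear Programs

We consider problems with $p$ objectives of the form

$$\min\ Cx+Fy\quad\text{s.t.}\quad Ax+By\ge b,\quad Dy\ge d. \tag{1}$$

The master variables are $y$, and any sign constraints are included among the rows. The data are rational with encoding length $L$. We assume that (1) is feasible and that each objective is bounded below.

Let $Y$ be the set of those $y$ that extend to a feasible solution. Let $\Delta\subset\mathbb R^p$ be the simplex of non-negative weights with sum one. For $y\in Y$ and $\lambda\in\Delta$, define

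$$K_y=\{z: z\ge Cx+Fy\text{ for some }x\text{ with }Ax+By\ge b\},\qquad h(y,\lambda)=\min_{z\in K_y}\lambda^\top z.$$

The function $h(y,\cdot)$ is concave and piecewise linear. The *upper image* of (1) is the polyhedron $P=\bigcup_{y\in Y}K_y$, and we put $v(\lambda)=\min_{z\in P}\lambda^\top z$.

The *facet weights* are the normals of the facets of $P$, scaled to lie in $\Delta$. They include the unit vectors. We say that *the front is given* if the facets of $P$ are listed in the input.

### 2.2 Exact Weight Sets

A *weight set* is a finite set $\Lambda\subset\Delta$ that contains the unit vectors. Its Benders reformulation minimises $\theta+Fy$ over $\theta\in\mathbb R^p$ and $y$. The constraints are $Dy\ge d$, all feasibility cuts, and the weighted optimality cuts

$$(b-By)^\top\pi\le\lambda^\top\theta\qquad(\lambda\in\Lambda,\ \pi\ge0,\ A^\top\pi=C^\top\lambda).$$

By duality, the feasible set of the reformulation in objective space is the polyhedron

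$$P_\Lambda=\{z:\text{there is }y\in Y\text{ with }\lambda^\top z\ge h(y,\lambda)\text{ for all }\lambda\in\Lambda\}\supseteq P.$$

**Definition 1.** A weight set $\Lambda$ is *exact* if $P_\Lambda=P$. The smallest size of an exact weight set is denoted by $\kappa$.

Both polyhedra are bounded below and closed under adding $\mathbb R^p_{\ge0}$. Exactness therefore means that they have the same non-dominated points. The facet weights are exact, since $h(y,\lambda)\ge v(\lambda)$. Requiring the unit vectors loses nothing, because without them $P_\Lambda$ has a larger recession cone than $P$.

### 2.3 Admissible Intervals for Two Objectives

For $p=2$ we identify $\lambda\in[0,1]$ with $(\lambda,1-\lambda)$ and write $z^\lambda=\lambda z_1+(1-\lambda)z_2$. The weighted cost vectors are $c^\lambda$ and $f^\lambda$. If there are $N$ non-dominated extreme points, the set $W$ of facet weights in $(0,1)$ has $N-1$ elements.

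**Example 1.** Example 1 of Raith et al. (2025) has $W=\{4/17,\,7/17,\,44/67\}$. They show that $\{0,1\}$ fails and that a cut with weight $4/17$ repairs it. Thus $\kappa=3$, although there are five facet weights.

**Definition 2.** An interval $[\alpha,\beta]\subseteq[0,1]$ is *admissible* if every $w\in W\cap(\alpha,\beta)$ satisfies

$$(\beta-w)\,h(y,\alpha)+(w-\alpha)\,h(y,\beta)\ge(\beta-\alpha)\,v(w)\qquad\text{for all }y\in Y. \tag{2}$$

**Lemma 1.** *A weight set is exact if and only if all intervals between consecutive weights are admissible. Subintervals of admissible intervals are admissible.*

*Proof.* Exactness means that $z^w\ge v(w)$ holds on $P_\Lambda$ for each facet weight $w$. This is automatic for $w\in\Lambda$. Otherwise, let $\alpha<w<\beta$ be the neighbours of $w$ in $\Lambda$, and fix $y\in Y$. Since

$$(\beta-\alpha)z^w=(\beta-w)z^\alpha+(w-\alpha)z^\beta,$$

the left side of (2) is a lower bound on $(\beta-\alpha)z^w$ for every $z$ that is feasible with $y$.

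The bound is attained by the point $\zeta$ with $\zeta^\alpha=h(y,\alpha)$ and $\zeta^\beta=h(y,\beta)$. This point is feasible. Indeed, $\lambda\mapsto\zeta^\lambda$ is a secant of the concave function $h(y,\cdot)$, so it lies above that function outside $(\alpha,\beta)$. This proves the first claim.

Shrinking $[\alpha,\beta]$ around $w$ can only raise the value of the secant at $w$, which proves the second. ∎

**Proposition 1.** *For $p=2$, every inclusion-minimal exact weight set has at most $2\kappa-2$ elements.*

*Proof.* Let $\lambda_0<\dots<\lambda_k$ be such a set. By Lemma 1, $[\lambda_{i-1},\lambda_{i+1}]$ is not admissible for $0<i<k$, so its interior meets every exact set. A smallest exact set has $\kappa-2$ weights in $(0,1)$, and each lies in at most two of these interiors. Hence $k-1\le2(\kappa-2)$. ∎

Example 3 below shows that this bound is tight and has no analogue for three objectives.

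## 3. Algorithm for a Smallest Weight Set

Let $p=2$. For $w\in W$ and $\alpha<w$, let $g_w(\alpha)$ be the largest $\beta\in[w,1]$ that satisfies (2). By continuity and the secant argument above, the values satisfying (2) form the interval $[w,g_w(\alpha)]$.

Minimising the left side of (2) over $Y$ is a linear program with two copies of the subproblem that share $y$. Its objective is affine in $\beta$. By duality, $g_w(\alpha)$ is therefore the optimal value of the following linear program in $(\beta,\pi,\tilde\pi,\rho)$:

$$
\begin{aligned}
\max\ \beta\quad\text{s.t.}\quad
&A^\top\pi=(\beta-w)c^\alpha,\qquad A^\top\tilde\pi=(w-\alpha)c^\beta,\\
&B^\top(\pi+\tilde\pi)+D^\top\rho=(\beta-\alpha)f^w,\\
&b^\top(\pi+\tilde\pi)+d^\top\rho\ge(\beta-\alpha)v(w),\\
&w\le\beta\le1,\qquad \pi,\tilde\pi,\rho\ge0.
\end{aligned}\tag{3}
$$

Algorithm 1 keeps the last chosen weight $\alpha$ and an upper limit $\beta$ on the next one.

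**Algorithm 1.** *Input:* problem (1), the set $W$ and the values $v(w)$. *Output:* a smallest exact weight set.

1. Set $\Lambda\leftarrow\{0\}$, $\alpha\leftarrow0$ and $\beta\leftarrow1$.
2. For each $w\in W$ in increasing order:
   - (a) If $\beta\le w$, add $\beta$ to $\Lambda$, set $\alpha\leftarrow\beta$, and then set $\beta\leftarrow1$.
   - (b) If $\alpha<w$, solve (3) and set $\beta\leftarrow\min\{\beta,g_w(\alpha)\}$.
3. Return $\Lambda\cup\{\beta,1\}$.

### 3.1 Correctness of Algorithm 1

Each chosen weight becomes a coefficient of later linear programs, so its encoding length must be controlled. Consider

$$E=\{(z,\tilde z): z,\tilde z\in K_y\text{ for some }y\in Y\}.$$

This is the upper image of a four-objective linear program. The vertices of $E$ and $P$ have encoding length polynomial in $L$ (Schrijver, 1986, Chapter 10). The same then holds for $w$ and $v(w)$ when $w\in W$. Fix such a polynomial bound, and let $V$ be the set of all rational points of $E$ that obey it. Then $E=\operatorname{conv}V+\mathbb R^4_{\ge0}$.

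**Lemma 2.** *For $(z,\tilde z)\in V$ put $a=z^w-v(w)$, $\tilde a=\tilde z^w-v(w)$ and $\delta=(z_1-z_2)-(\tilde z_1-\tilde z_2)$. Then $g_w(\alpha)$ is the minimum of $1$ and the numbers*

$$w+\frac{(w-\alpha)\,\tilde a}{\delta(w-\alpha)-a}, \tag{4}$$

*taken over the points of $V$ for which $\delta$ and the denominator are positive.*

*Proof.* Condition (2) says that $(\beta-w)z^\alpha+(w-\alpha)\tilde z^\beta\ge(\beta-\alpha)v(w)$ holds on $E$, or equivalently on $V$. Substituting

$$z^\alpha=z^w-(w-\alpha)(z_1-z_2),\qquad \tilde z^\beta=\tilde z^w+(\beta-w)(\tilde z_1-\tilde z_2)$$

turns this into $(\beta-w)\big(\delta(w-\alpha)-a\big)\le(w-\alpha)\tilde a$. The claim follows because $a,\tilde a\ge0$. ∎

**Proposition 2.** *Algorithm 1 returns a smallest exact weight set, and this set is rational. It solves at most $N-1$ linear programs and runs in time polynomial in $L$ and $N$.*

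*Proof.* Define

$$g(\alpha)=\min\big(\{1\}\cup\{g_w(\alpha):w\in W,\ w>\alpha\}\big).$$

Since $g_w(\alpha)\ge w$, the interval $[\alpha,\beta]$ is admissible exactly when $\beta\le g(\alpha)$. By Lemma 1, $g$ is non-decreasing. For $\alpha<1$, the value $g(\alpha)$ is at least the next element of $W\cup\{1\}$.

The iterates $0,g(0),g^2(0),\dots$ therefore reach $1$ within $N$ steps and form an exact set. Any exact set $0=\lambda_0<\dots<\lambda_k=1$ satisfies $\lambda_i\le g^i(0)$, by induction. Hence the iterates form a smallest exact set.

After $w$ has been processed, we have $\beta\ge w$, and $\beta$ is the minimum of $1$ and of $g_{w'}(\alpha)$ over all processed $w'>\alpha$. When the test in step 2(a) succeeds, every unprocessed $w'$ has $g_{w'}(\alpha)\ge w'\ge\beta$. Thus $\beta=g(\alpha)$. No previously processed weight exceeds the new $\alpha$, so the invariant is preserved. In step 3 we have $\beta=g(\alpha)$ and $g(\beta)=1$. The algorithm thus returns the iterates.

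By Lemma 2, each iterate is obtained from the previous one by a fractional-linear map with integer coefficients of length polynomial in $L$. Each step therefore adds only a polynomial in $L$ to the encoding length. All programs (3) consequently have size polynomial in $L$ and $N$. ∎

**Remark 1.** The front itself can be computed in time polynomial in $L$ and $N$ (Bökler et al., 2017). The time bound therefore also covers the preparation of the input.

## 4. Computational Complexity

Section 4.1 constructs problems whose exact weight sets are prescribed by geometric conditions. Sections 4.2 and 4.3 apply the construction to two and three objectives.

### 4.1 Problem Instances

Let $\Omega$ be a rational weight set, and let $r\ge0$. For each $w\in\Omega$, let $G_w\subseteq\Delta\times\mathbb R^r$ be a rational polytope that contains $(w,0)$. Put $\phi(w)=-\|w\|^2$, and let $\bar\phi$ be the concave envelope on $\Delta$ of the values of $\phi$ on $\Omega$.

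A polytope $R$ of points $(\omega,t,\lambda,s)\in\Delta\times\mathbb R\times\Delta\times\mathbb R^r$ *represents* the family $(G_w)$ if:

- (R1) $t\le\bar\phi(\omega)$ on $R$;
- (R2) for $w\in\Omega$, the point $(w,\phi(w),\lambda,s)$ lies in $R$ if and only if $(\lambda,s)\in G_w$.

By strict concavity of $\phi$, one such polytope is

$$R=\operatorname{conv}\bigcup_{w\in\Omega}\{(w,\phi(w))\}\times G_w. \tag{5}$$

**Lemma 3.** *Suppose that $R$ represents $(G_w)$ and is given as a linear image of a rational polyhedron $\{u:Uu\le\bar u\}$. In polynomial time one can construct a problem (1) with $p-1+r$ master variables whose facets are $w^\top z\ge\phi(w)$, $w\in\Omega$. A weight set $\Lambda$ is exact for this problem if and only if*

$$(w,0)\in\operatorname{conv}\{(\lambda,s)\in G_w:\lambda\in\Lambda\}\qquad\text{for all }w\in\Omega. \tag{6}$$

*Proof.* Let $y=(y',y'')$, with $y'\in\mathbb R^{p-1}\times\{0\}$ and $y''\in\mathbb R^r$. We minimise $z\in\mathbb R^p$ subject to

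$$\lambda^\top z\ge t+(\lambda-\omega)^\top y'+s^\top y''\qquad\text{for all }(\omega,t,\lambda,s)\in R. \tag{7}$$

This says that $\ell(y,z)^\top u\le0$ whenever $Uu\le\bar u$, for a certain affine map $\ell$. By duality, it holds exactly when some $\nu\ge0$ satisfies $U^\top\nu=\ell(y,z)$ and $\bar u^\top\nu\le0$. Taking $x=(z,\nu)$ gives a problem (1) of polynomial size. Every $y$ is feasible with large $z$. The objectives are bounded below by (R2), applied to the unit vectors.

It suffices to impose (7) at the vertices of $R$. Dualise this finite system for fixed $y$. The multipliers sum to one because all weights lie in $\Delta$. It follows that $h(y,\lambda)$ is the largest right side of (7) among the points of $R$ with that $\lambda$. Hence $P_\Lambda$ is obtained by imposing (7) only on

$$R_\Lambda=\{(\omega,t,\lambda,s)\in R:\lambda\in\Lambda\},$$

which is a finite union of polytopes. Dualising with $y$ free gives, for every $w\in\Delta$,

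$$v(w)=\max\{t:(w,t,w,0)\in R\},\qquad \min_{z\in P_\Lambda}w^\top z=\max\{t:(w,t,w,0)\in\operatorname{conv}R_\Lambda\}.$$

By (R1) and (R2), $v=\bar\phi$. Thus $P=\{z:w^\top z\ge\phi(w),\ w\in\Omega\}$, and strict concavity makes each of these inequalities irredundant.

So $\Lambda$ is exact if and only if, for each $w\in\Omega$, some $(w,t,w,0)$ with $t\ge\phi(w)$ is a convex combination of points of $R_\Lambda$. All points of $R$ satisfy $t\le\phi(\omega)$. By strict concavity, every point used in such a combination has $(\omega,t)=(w,\phi(w))$. Now (R2) gives (6). ∎

**Example 2.** A smallest set may need a weight that is neither a facet weight nor a breakpoint of any subproblem. Take $p=2$, $r=1$ and $\Omega=\{0,\frac13,\frac23,1\}$. Let $G_0$ and $G_1$ be single points, and let

$$G_{1/3}=\operatorname{conv}\{(0,0),(\tfrac25,1),(\tfrac35,-1)\},\qquad G_{2/3}=\operatorname{conv}\{(1,0),(\tfrac25,1),(\tfrac35,-1)\}.$$

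For $\Lambda=\{0,\beta,1\}$, the first triangle requires $\beta\in[\frac13,\frac12]$ and the second requires $\beta\in[\frac12,\frac23]$. The unique smallest exact set is $\{0,\frac12,1\}$.

With $R$ as in (5), the graph of $h(y,\cdot)$ is the upper boundary of a planar projection of $R$. Its interior breakpoints can only be $\frac25$ and $\frac35$. The BBSA takes its interior weights from subproblem breakpoints, so it never generates $\frac12$.

**Example 3.** Let $r=0$, and let $G_w=\{w\}$ for unit vectors $w$.

For $p=2$, take $m$ triples $w<\beta<w'$ in disjoint subintervals of $(0,1)$. Put $w$ and $w'$ into $\Omega$, with $G_w=[0,\beta]$ and $G_{w'}=[\beta,1]$. Then $\kappa=m+2$, while $\Omega$ is an inclusion-minimal exact set of size $2m+2$. Proposition 1 is therefore tight.

For $p=3$, take a triangle $T$ in the relative interior of $\Delta$. Put $m$ points of $T$ in convex position into $\Omega$, each with $G_w=T$. Then $\Omega$ is an inclusion-minimal exact set of size $m+3$, but the vertices of $T$ show that $\kappa\le6$.

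The next lemma allows exponentially many conditions (6) in a problem of polynomial size. It is proved in Appendix A.

**Lemma 4.** *Fix $p$ and $r$. Let $M=2^n-1$ and $\Omega=\{w\in\Delta:Mw\in\mathbb Z^p\}$. Suppose that a Boolean circuit maps $Mw$ to a fixed number of points whose convex hull is $G_w$. Their coordinates are written as binary integers over a given common denominator. Then a representing polytope in the form required by Lemma 3 can be constructed in polynomial time.*

### 4.2 Results for Two Objectives

Let $\gamma$ be a map from $\{0,\dots,M\}$ to itself, given by a circuit, with $\gamma(j)\ge j$. Apply Lemmas 3 and 4 with $p=2$, $r=0$ and $G_{j/M}=[0,\gamma(j)/M]$. The resulting problem has one master variable. Since $0\in\Lambda$, condition (6) becomes

$$\Lambda\text{ is exact}\iff M\Lambda\text{ meets }[j,\gamma(j)]\text{ for }j=0,\dots,M. \tag{8}$$

**Proposition 3.** *For $p=2$, deciding whether weighted cuts are needed, that is, whether $\kappa>2$, is NP-complete. This holds even with one master variable.*

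*Proof.* We have $P_{\{0,1\}}=\{(\tilde z_1,z_2):(z,\tilde z)\in E\}$. Hence $\kappa>2$ exactly when some $(z,\tilde z)\in V$ has $(\tilde z_1,z_2)\notin P$. This certificate is checked by linear programming.

For hardness, take a Boolean formula in $m\ge1$ variables and let $n=m+1$. Put $\gamma(j)=j$ if $1\le j\le2^m$ and $j-1$ encodes a satisfying assignment. Put $\gamma(j)=M$ otherwise. By (8), $\kappa-2$ is the number of satisfying assignments. ∎

The next reduction evaluates a formula by order-preserving maps. This is close in spirit to the evaluation of formulae by paths in layered grid graphs (Allender et al., 2009).

**Proposition 4.** *For $p=2$, deciding whether $\kappa\le k$ is PSPACE-complete. This holds even with one master variable.*

*Proof.* Membership is shown in Appendix B. For hardness, take a quantified Boolean formula with $m$ variables. Its evaluation tree is a complete binary tree of height $m$. Let $\Sigma=\{-m-1,\dots,m+1\}$.

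To each node of height $i$ we assign a sequence of non-decreasing maps $\Sigma\to\Sigma$ whose composition has two properties:

- it fixes every state $\sigma$ with $|\sigma|\ge i+1$;
- it sends $0$ to $i+1$ if the node is true, and to $-(i+1)$ if it is false.

States that are not mentioned in the following definitions are fixed. A leaf receives the single map $0\mapsto1$ or $0\mapsto-1$, according to its truth value. A node of height $i\ge1$ receives, in order:

1. the sequence of its first child;
2. for an existential node, the map sending $i$ to $i+1$ and $-i,\dots,i-1$ to $0$; for a universal node, the map sending $-i$ to $-(i+1)$ and $-i+1,\dots,i$ to $0$;
3. the sequence of its second child;
4. the map $\pm i\mapsto\pm(i+1)$.

If the first child decides the node, item 2 moves the state to $\pm(i+1)$, where it stays. Otherwise item 2 resets the state to $0$, and the second child decides. Both properties follow by induction.

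The root receives a sequence $\psi_1,\dots,\psi_\ell$ with $\ell=3\cdot2^m-2$. Given $q$, the map $\psi_q$ is found in polynomial time by descending the tree.

For $0\le q\le\ell$ and $\sigma\in\Sigma$, write $\langle q,\sigma\rangle=q(2m+3)+\sigma+m+2$. Choose the smallest $M=2^n-1$ with $M\ge(\ell+1)(2m+3)+2$. Define $\Gamma$ on $\{0,\dots,M-1\}$ by

$$\Gamma(0)=\langle0,0\rangle,\qquad \Gamma\langle q,\sigma\rangle=\langle q+1,\psi_{q+1}(\sigma)\rangle\ \ (q<\ell),\qquad \Gamma\langle\ell,\sigma\rangle=M-1\ \ (\sigma\le0),$$

and by $\Gamma(j)=M$ for all larger $j$. This map is non-decreasing and satisfies $\Gamma(j)>j$. The orbit $0=j_0<j_1<\dots<j_e=M$ of $0$ has $\ell+3$ points if the formula is true, and $\ell+4$ points if it is false.

Now put $\gamma(0)=0$ and $\gamma(j)=\Gamma(j-1)$ for $j\ge1$. The intervals $[j_q+1,j_{q+1}]$ occur in (8), are disjoint and avoid $0$. Hence $\kappa\ge e+1$. Conversely, if $j_q<j\le j_{q+1}$, then $\gamma(j)\ge\Gamma(j_q)=j_{q+1}$. The orbit therefore meets all intervals in (8), and $\kappa=e+1$. So $\kappa\le\ell+3$ exactly when the formula is true. ∎

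### 4.3 Results for Three Objectives

The class $\exists\mathbb R$ consists of the problems reducible to the existential theory of the reals. The class succ-$\exists\mathbb R$ is defined in the same way, with the sentence described by a Boolean circuit. It contains NEXP. We use two published facts.

- (F1) The two classes are nondeterministic polynomial and exponential time, respectively, on a real RAM (Erickson et al., 2020; Bläser et al., 2024).
- (F2) Deciding solvability in $[-\frac18,\frac18]$ of equations of the forms $x_1=\frac18$, $x_1+x_2=x_3$ and $x_1x_2=x_3$ is $\exists\mathbb R$-complete (Abrahamsen et al., 2022). It is succ-$\exists\mathbb R$-complete when circuits return the variable indices of the $j$-th equation of each form (van der Zander et al., 2023).

**Proposition 5.** *For $p=3$, deciding whether $\kappa\le k$ is $\exists\mathbb R$-complete if the front is given, and succ-$\exists\mathbb R$-complete otherwise. For each $q\ge1$ there is an instance of size polynomial in $q$ whose unique smallest exact weight set has a coordinate of algebraic degree $2^q$. All three statements hold with six master variables.*

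*Proof.* **Membership.** If the front is not given, enumerate it in exponential time. If $k$ is at least the number of facets, accept. Otherwise guess a weight set $\Lambda$ with $|\Lambda|\le k$. The polyhedron $P_\Lambda$ is the projection of the feasible system

$$Dy\ge d,\qquad Ax_\lambda+By\ge b,\qquad \lambda^\top z\ge\lambda^\top(Cx_\lambda+Fy)\qquad(\lambda\in\Lambda).$$

For each facet of $P$, guess and check Farkas multipliers that prove it valid for this system. Then apply (F1).

**Normal form.** We reduce from systems in variables $\xi_1,\dots,\xi_m\in[\frac12,2]$. Each equation is either linear in at most three variables with integer coefficients, or has the form $\xi_1\xi_2=\xi_3$ with distinct variables. Each equation is solvable on its own.

A system from (F2) takes this form under the substitution $\xi=1+x$:

- The range $\xi\in[\frac78,\frac98]$ is imposed by $24\xi-4\xi'=19$, with a new variable $\xi'$.
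- Constants and sums become $8\xi_1=9$ and $\xi_1+\xi_2-\xi_3=1$.
- A product becomes $\zeta_1=\xi_2$, $\ \xi_1\zeta_1=\zeta_2$, $\ \xi_1+\xi_2=2\zeta_3$ and $2\zeta_3+\xi_3-\zeta_2=2$, with new variables $\zeta_1,\zeta_2,\zeta_3$.

These replacements are local, so they also apply to systems described by circuits.

Let equation $j\in\{1,\dots,J\}$ have variable set $I_j$. We define affine maps $s_{ji}:\mathbb R\to\mathbb R^4$ for $i\in I_j$, and a vector $\tau_j$. In these definitions the variables of the equation are numbered from $1$. For $\sum_i a_i\xi_i=a_0$, use unit vectors $e_i\in\mathbb R^3$ and put

$$s_{ji}(\xi)=(e_i,a_i\xi),\qquad \tau_j=\Big(\sum_i e_i,\ a_0\Big).$$

For $\xi_1\xi_2=\xi_3$, put

$$s_{j1}(\xi)=(1,\xi,0,0),\quad s_{j2}(\xi)=(0,-1,\xi,0),\quad s_{j3}(\xi)=(0,0,-\xi,1),\quad \tau_j=(1,0,0,1).$$

In both cases, equation $j$ holds if and only if

$$\sum_{i\in I_j}\mu_i\,s_{ji}(\xi_i)=\tau_j \tag{9}$$

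has a solution $\mu$. That solution is $(1,\dots,1)$ or $(1,\xi_1,1)$, so it is non-negative and has sum at most $4$.

**Geometry.** Let $\Theta=4J$, and take the smallest $M=2^n-1$ with $M>2\Theta(2m+3)^2$. We specify a weight $\lambda$ by the first two coordinates of $M\lambda$. The weights

$$o_l=\Theta\,(l,l^2),\qquad l=1,\dots,2m+3,$$

are the vertices of a convex polygon $\Pi$ in the relative interior of $\Delta$. Variable $i$ is stored on the edge

$$\lambda_i(\xi)=(1-\xi/2)\,o_{2i+2}+(\xi/2)\,o_{2i+3},\qquad 0\le\xi\le2.$$

These edges are disjoint and avoid $o_1,o_2,o_3$. Equation $j$ receives the weight $w_j=(2\Theta,4\Theta+j)$.

With respect to $o_1,o_2,o_3$, the barycentric coordinates of $w_j$ are $\big(\frac j{2\Theta},1-\frac j\Theta,\frac j{2\Theta}\big)$. All are at least $\frac1{2\Theta}$. Those of $o_l$ are the values at $l$ of the Lagrange polynomials for the nodes $1,2,3$, so they are at most $l^2$ in absolute value.

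Put $\varepsilon=1/(4M)$. Whenever $\mu\ge0$ has sum at most $4$, these bounds give the following relation between vectors in $\mathbb R^3$:

$$w_j-\varepsilon\sum_{i\in I_j}\mu_i\lambda_i(\xi_i)\in\operatorname{cone}\{o_1,o_2,o_3\}. \tag{10}$$

On the grid $\Omega$ of Lemma 4, with $r=4$, define:

1. $G_w=\{(w,0)\}$ for $w\in\{o_1,o_2,o_3,\lambda_1(0),\dots,\lambda_m(0)\}$;
2. $G_w=\lambda_i([0,2])\times\{0\}$ for $w=\lambda_i(\frac12)$;
3. $G_{w_j}$ as the convex hull of the points $(o_l,-\varepsilon\tau_j)$ for $l=1,2,3$, and $(\lambda_i(\xi),\,s_{ji}(\xi)-\varepsilon\tau_j)$ for $i\in I_j$ and $\xi\in\{\frac12,2\}$;
4. $G_w=\Delta\times\{0\}$ for all other $w$.

Equation $j$ is solvable on its own, so (9) and (10) show that $(w_j,0)\in G_{w_j}$. Each $G_w$ has at most nine generators, whose coordinates are multiples of $\varepsilon$. They are computable from $w$ in polynomial time. Lemmas 3 and 4 now give a problem with six master variables.

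**Correctness.** Every exact set contains the three unit vectors and the $m+3$ weights of item 1. By item 2, it also contains a weight $\lambda_i(\xi_i)$ with $\xi_i\in[\frac12,2]$ for each $i$. Thus $\kappa\ge2m+6$, and an exact set of this size contains nothing else.

Consider any set $\Lambda$ of this form. It satisfies (6) for items 1, 2 and 4. The vertices $o_1,o_2,o_3$ and the variable edges are disjoint faces of $\Pi$. The only points of $G_{w_j}$ with weight in $\Lambda$ are therefore

$$(o_l,-\varepsilon\tau_j)\quad(l=1,2,3),\qquad\big(\lambda_i(\xi_i),\,s_{ji}(\xi_i)-\varepsilon\tau_j\big)\quad(i\in I_j).$$

In a convex combination of these points, write the coefficients of the second group as $\varepsilon\mu_i$. The last four coordinates vanish exactly when (9) holds. If (9) holds, then (10) supplies coefficients for the first group that give the weight $w_j$. All coefficients then sum to one, because all weights lie in $\Delta$.

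Hence $\Lambda$ is exact if and only if $\xi$ solves the system. Taking $k=2m+6$ proves both hardness claims. For an explicit system, $M$ is polynomially bounded, so the facets can be listed in the input.

Finally, take the system $\xi_0=2$, $\ \xi_i'=\xi_i$, $\ \xi_i\xi_i'=\xi_{i-1}$ for $i=1,\dots,q$. Its unique solution has $\xi_q=2^{1/2^q}$, which has degree $2^q$. The first coordinate of the corresponding weight is a non-constant rational affine function of $\xi_q$, so it has the same degree. ∎

## 5. Conclusion and Future Work

We have studied how many single-objective subproblems an exact Benders reformulation requires. For two objectives, one sweep over the front finds the minimum, and simple pruning comes within a factor of two. Without the front, the question is PSPACE-complete. With a third objective, pruning has no guarantee and optimal weights can be irrational. The general three-objective problem is NEXP-hard, so it has no polynomial-time algorithm.

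Algorithm 1 uses the front, so it reduces the weights of a reformulation rather than speeding up its first solution. It would be interesting to know whether a Benders method can discover the front while querying only slightly more than $\kappa$ weights. The approximability of $\kappa$ for three objectives also remains open. We report no computational experiments, and the value of $\kappa$ on practical instances has yet to be measured.

## Appendix A. Proof of Lemma 4

We use the reflection formulation of a parabola (Kaibel and Pashkovich, 2013; Bogomolov et al., 2015), with an extra variable that records each reflection. We combine it with the standard simulation of circuits by linear constraints (Valiant, 1982).

Put $m_i=2^i-1$ and $\xi_0=\eta_0=0$. For $i=1,\dots,n$, impose

$$(\xi_{i-1},\xi_i,\chi_i)\in\operatorname{conv}\{(0,0,0),\ (m_{i-1},m_{i-1},0),\ (m_{i-1},m_{i-1}+1,1),\ (0,m_i,1)\},$$

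$$\eta_i=\eta_{i-1}+m_i(\xi_i-\xi_{i-1}).$$

The first condition projects to $0\le\xi_{i-1}\le m_{i-1}$ and $\xi_{i-1}\le\xi_i\le m_i-\xi_{i-1}$. It forces $\chi_i=0$ if $\xi_i=\xi_{i-1}$, and $\chi_i=1$ if $\xi_i=m_i-\xi_{i-1}$.

The point $(\xi_i,\eta_i)$ ranges over the segment from $(\xi_{i-1},\eta_{i-1})$ to its image under

$$(\xi,\eta)\mapsto\big(m_i-\xi,\ \eta+m_i(m_i-2\xi)\big).$$

This affine map sends $(j,j^2)$ to $(m_i-j,(m_i-j)^2)$. By induction and convexity, $(\xi_n,\eta_n)$ ranges over $\operatorname{conv}\{(j,j^2):j=0,\dots,M\}$. Moreover,

$$\eta_n-\xi_n^2=\sum_{i=1}^n(\xi_i-\xi_{i-1})(m_i-\xi_{i-1}-\xi_i),$$

and every term is non-negative. If $\eta_n=\xi_n^2$, all $\chi_i$ are therefore Boolean, and they determine $\xi_n$ in polynomial time.

Take $p$ copies of this system, with final variables $(\xi^l,\eta^l)$. Impose $\sum_l\xi^l=M$, and put $\omega=(\xi^1,\dots,\xi^p)/M$ and $t=-\sum_l\eta^l/M^2$.

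The vector $M\omega$ is a convex combination of integer vectors with sum $M$, each obtained by rounding its coordinates up or down. Each $\eta^l$ is at least the value at $\xi^l$ of the piecewise linear interpolant of the integer squares. This interpolant is affine between consecutive integers, so (R1) follows. Every $(w,\phi(w))$ with $w\in\Omega$ is attained, and at such a point all variables $\chi$ are Boolean and determine $w$.

Next, take a circuit that computes $Mw$ from the variables $\chi$ and then runs the given circuit. Introduce a variable for each wire. For each gate, require its input and output variables to lie in the convex hull of its truth table. Boolean inputs force the correct value on every wire.

Finally, introduce convex multipliers $\mu_q$ for the output points. For each output bit $\chi$ of point $q$, introduce a variable $\zeta$ with

$$0\le\zeta\le\chi,\qquad 0\le\mu_q-\zeta\le1-\chi.$$

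For Boolean $\chi$, this says exactly that $\zeta=\mu_q\chi$. In two's complement notation, the coordinates of the output points are linear in their bits. Their convex combination $(\lambda,s)$ is therefore linear in the variables $\zeta$.

Add the constraint $\lambda\in\Delta$, and let $R$ be the set of resulting points $(\omega,t,\lambda,s)$. The system is bounded and has polynomial size, and $R$ satisfies (R2). ∎

## Appendix B. Membership in PSPACE for Proposition 4

For $k\ge2$, the proof of Proposition 2 shows that $\kappa\le k$ exactly when $g^{k-1}(0)=1$. Our bound on the length of the iterates is exponential in $L$, so we do not store them. We use repeated squaring of $g$ instead.

A *table* for a non-decreasing map $[0,1]\to[0,1]$ is a partition of $[0,1]$ into intervals, with single points allowed. Each interval carries a fractional-linear formula with integer coefficients whose denominator is positive there. Endpoints are stored as $(a_1+a_2\sqrt{a_3})/a_4$ with integers $a_i$. Comparing two such numbers takes a constant number of integer additions, multiplications and comparisons. So does applying a fractional-linear map or its inverse to one of them. These integer operations need only logarithmic space.

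**A table for $g$.** The sets $V$ and $W$ can be enumerated in polynomial space, by testing all candidates of bounded length with linear programming. By Lemma 2, $g(\alpha)$ is the minimum of $1$ and of the functions (4) with $w\in W$, $\delta>0$ and positive denominator. The last two conditions already imply $\alpha<w$.

The minimising formula can change only at a zero of a denominator or at an isolated crossing of two formulae. These points are roots of integer polynomials of degree at most two and of polynomial length. They can be listed in increasing order in polynomial space. Between two consecutive ones lies a rational number of polynomial length, at which the minimising formula can be identified. The points themselves are treated by direct evaluation. Thus a table for $g$, of exponential length, can be written out using polynomial working space.

**Composition.** Suppose that two tables have $n_1$ and $n_2$ intervals. Take an interval $I$ of the first, with formula $\psi$, and an interval $I'$ of the second, with formula $\psi'$. If $I\cap\psi^{-1}(I')$ is non-empty, output it with the formula $\psi'\circ\psi$. Doing this for all pairs takes logarithmic space.

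Since the first map is non-decreasing, the output is the common refinement of two partitions into intervals. It therefore has at most $n_1+n_2$ intervals. Each new endpoint is an old one or a fractional-linear preimage of an old one, so it has the required form. The maximal length of the stored integers grows by at most a constant factor.

**Iteration.** A table for $g^{k-1}$ results from $O(\log k)$ compositions, with the table for $g$ carried along. By the bounds above, all intermediate tables have length at most $2^{\mathrm{poly}(L,\log k)}$. Each stage therefore needs polynomial working space.

We do not store the intermediate tables, but recompute each bit when the next stage requests it (Arora and Barak, 2009, Chapter 4). The total space is the sum over the $O(\log k)$ stages, which is polynomial. A last stage tests whether the value at $0$ equals $1$. ∎
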